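# Sharp Limits on Link-Noise Suppression by Periodic Diffusion LMS Over Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Periodic diffusion least-mean-squares (LMS) combines estimates once every $p$ samples. Lee, Kong, Song, and Kim showed that, when all nodes share one regressor covariance and one small step size, the part $S(p)$ of the steady-state error caused by link noise does not increase with $p$. We determine how far this property can be strengthened and extended. We analyze the exact LMS recursion with independent data, an explicit step-size bound, and strongly connected networks with positive self-weights. For doubly stochastic weights and equal link-noise variance at all nodes, $S$ is a positive-real function of the period, so that $S(1)/p\le S(p)\le pS(1)$. Conversely, directed rings approximate every positive-real function on every finite range of periods. Both bounds are therefore sharp, and the error can grow in proportion to the period. We then fix the combination matrix, the link variances, and a filter length of at least three. In the limit of large $S$, the greatest factor by which a longer period can multiply $S$ is exactly the sector constant of the network. This constant equals one precisely for reversible weights. Its maximum over $N$ nodes is $1/\sin^2(\pi/N)$.

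**INDEX TERMS** Adaptive networks, periodic diffusion LMS, noisy links, local updates, positive-real functions, sector condition.

## I. INTRODUCTION

In an adaptive network, nodes estimate a common parameter from streaming data by alternating local adaptation with the combination of neighboring estimates [1], [2]. Every combination costs energy and, over imperfect links, injects noise.

The data-reserved periodic diffusion LMS (DR-PDLMS) algorithm of Lee *et al.* [3] addresses both costs. Each node stores $p$ samples, processes them in order, and communicates once. Let $S(p)$ be the contribution of link noise to the steady-state mean-square deviation (MSD). A main finding of [3, eq. (74)] is that $S(p_1)\le S(p_2)$ whenever $p_1>p_2$. It is proved under a small-step approximation, for doubly stochastic weights, a common step size, and a common regressor covariance.

In this paper, we ask how much a longer period can gain and whether it can lose. A loss may seem impossible, because a longer period injects noise less often and allows more adaptation between injections. Nevertheless, it occurs when covariances differ and the weights are not reversible.

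Under the independence, connectivity, and step-size assumptions of Section III, our contributions are the following.

- For doubly stochastic weights and equal link-noise variance at all nodes, we prove that $S$ extends to a positive-real function. Period $p$ therefore reduces $S$ by a factor of at most $p$, whatever the covariances (Theorem 1).
- We prove a converse. Directed rings, with suitable size, filter length, and link variance, approximate every positive-real function on any finite range of periods (Theorem 2).
- For each fixed combination matrix, link variances, and filter length $M\ge3$, we find the worst value of $S(p_1)/S(p_2)$, $p_1>p_2$, in the limit of large $S(p_2)$. It is the sector constant of the matrix (Theorem 3).
- In the setting of Theorem 1, we give a nonasymptotic bound that involves no spectral gap (Theorem 4).

Section II reviews earlier work, and Section III states the model. Section IV derives the steady-state error. Section V describes its possible dependence on the period, and Section VI compares periods on a fixed network. Section VII concludes.

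*Notation:* The superscript $*$ denotes conjugate transposition, and $\otimes$ the Kronecker product. Hermitian matrices form a real Hilbert space with $\langle X,Y\rangle=\mathrm{Tr}(XY)$. Operators on this space are written $\mathbb F,\mathbb Q,\ldots$, and $\mathbb I$ is the identity operator. The symbol $\|\cdot\|$ denotes a Euclidean or induced norm, and $\mathrm i=\sqrt{-1}$.

## II. RELATED WORK

Diffusion over noisy links with $p=1$ was analyzed in [4], [5], and partial diffusion in [6]. Periodic combination is also studied under the name of local updates. Convergence bounds appear in [7], an MSD expression for symmetric weights in [8], and expansions of the stationary error of federated averaging in [9]. The upper bounds of [10] allow both local updates and communication noise. The recent work [11] computes the worst-case performance of gradient tracking with local updates and symmetric weights. To our knowledge, neither the attainable curves $S(p)$ nor the sharp comparison of two periods on the same data has been determined before.

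Several of our tools are classical. The integral representation of positive-real functions is due to Herglotz and Cauer [12]. The closest precedent for the upper bound in Theorem 3 is the result of Gaudillière and Landim [13, Lemmas 2.5 and 2.6]. They show that the capacity of a Markov chain lies between that of its symmetrization and the sector constant times the latter. Related matrix inequalities appear in [14]. The extremal angle $\pi/2-\pi/N$ goes back to Dmitriev and Dynkin [15].

The new points in Theorem 3 are the passage to LMS second moments and a construction that attains the constant on every network using only local covariances. Our examples use the mechanism of the Zeno effect [16]: successive projections onto nearby lines remove little energy.

## III. PROBLEM FORMULATION

Each of $N\ge2$ nodes observes
$$d_k(i)=u_{k,i}w^o+v_k(i),\tag{1}$$
where $u_{k,i}$ is a real or complex $1\times M$ regressor with $R_k=\mathrm E\,u_{k,i}^*u_{k,i}$. When $i$ is a multiple of $p$, DR-PDLMS sets $\psi_k^{(0)}=w_{k,i-p}$ and computes
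$$\begin{aligned}
\psi_k^{(j)}&=\psi_k^{(j-1)}+\mu_ku_{k,i-p+j}^*\big(d_k(i-p+j)-u_{k,i-p+j}\psi_k^{(j-1)}\big),\quad 1\le j\le p,\\
w_{k,i}&=\sum_l a_{l,k}\psi_l^{(p)}+v^{(\psi)}_{k,i}.
\end{aligned}\tag{2}$$
The estimate is held between these times. The aggregate link noise $v^{(\psi)}_{k,i}$ has covariance $\sigma_k^2I_M$, and $v_k(i)$ has variance $\sigma_{v,k}^2$. Put $\sigma_{\max}=\max_k\sigma_k$.

*Assumption 1:* The regressors, measurement noises, and link noises are mutually independent, independent across nodes, and i.i.d. in time. The noises have zero mean, and the regressors have finite fourth moments.

*Assumption 2:* The matrix $A=[a_{l,k}]$ is nonnegative, its columns sum to one, its graph is strongly connected, and every $a_{k,k}$ is positive.

*Assumption 3:* The step sizes $\mu_k>0$ satisfy, in the positive definite order,
$$2\mu_k\,\mathrm E\big[\|u_{k,i}\|^2u_{k,i}^*u_{k,i}\big]<R_k.\tag{3}$$

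For real zero-mean Gaussian regressors, the expectation in (3) is
$$(\mathrm{Tr}R_k)R_k+2R_k^2\le3(\mathrm{Tr}R_k)R_k,\tag{4}$$
so it suffices that $R_k>0$ and $6\mu_k\mathrm{Tr}R_k<1$.

We call a network *admissible* if Assumptions 1–3 hold. We call it *balanced* if, in addition, $A$ is doubly stochastic and all $\sigma_k$ equal some $\sigma>0$.

Let $\mathrm{MSD}_0^{(p)}$ be the steady-state network MSD with noiseless links. We define $S(p)$ by
$$\lim_{i\to\infty}\frac1N\sum_k\mathrm E\|w^o-w_{k,i}\|^2=\mathrm{MSD}_0^{(p)}+S(p).\tag{5}$$
When periods are compared, the data statistics, weights, and step sizes are held fixed.

## IV. MEAN-SQUARE PERFORMANCE ANALYSIS

### A. MATRICES AND OPERATORS

Let $\nu$ be the positive vector with $A\nu=\nu$ and $\sum_k\nu_k=1$. Put $n=NM$, $D=\mathrm{diag}\{\nu_k\}$, and
$$q=D^{1/2}\mathbf 1,\qquad Q=D^{1/2}A^TD^{-1/2},\qquad\mathcal Q=Q\otimes I_M.$$
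Let $H=\mathrm{diag}\{\mu_ku_{k,i}^*u_{k,i}\}$ and $\bar H=\mathrm EH$. We multiply the network error vector by $D^{1/2}\otimes I_M$. In these coordinates, one noise-free adaptation and one noise-free combination act on second moments as
$$\mathbb FX=\mathrm E\,(I-H)X(I-H),\qquad \mathbb QX=\mathcal QX\mathcal Q^T.\tag{6}$$

*Lemma 1:* In an admissible network:

(a) $\mathbb F$ is self-adjoint and $0<\mathbb F<\mathbb I$. Moreover, $\mathbb FI\le I-\bar H$, and $X\ge0$ implies $\mathbb FX\ge0$ and $\mathrm{Tr}\,\mathbb FX\le\mathrm{Tr}X$.

(b) $Qq=Q^Tq=q$, $\|Q\|=1$, and $\beta:=\|Q-qq^T\|<1$.

*Proof:* See Appendix A.

### B. STEADY-STATE BEHAVIOR

Lemma 1 gives $\|\mathbb Q\mathbb F^p\|<1$, so (2) is mean-square stable for every period. By Assumption 1, the two noise sources contribute additively to the second moment. Hence
$$S(p)=\big\langle U,(\mathbb I-\mathbb Q\mathbb F^p)^{-1}V\big\rangle,\tag{7}$$
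where $U=(ND)^{-1}\otimes I_M$ and $V=\mathrm{diag}\{\nu_k\sigma_k^2\}\otimes I_M$. This expression is exact. Replacing $H$ by $\bar H$ in (6) gives the approximation [3, eq. (72)].

The other term of (5) is bounded independently of the regressors and the period. Let $\upsilon=\max_k\nu_k\mu_k\sigma_{v,k}^2$. Measurement noise adds at most $\upsilon\bar H$ to the second moment at each adaptation. By Lemma 1, both steps then preserve the bound $X\le\upsilon I$ when the links are noiseless. Thus
$$\mathrm{MSD}_0^{(p)}\le\upsilon\,\mathrm{Tr}\,U.\tag{8}$$

Define
$$s(p)=\big\langle I,(\mathbb I-\mathbb Q\mathbb F^p)^{-1}I\big\rangle,\qquad c=\sum_k\nu_k^2\sigma_k^2.\tag{9}$$
In a balanced network, $S(p)=c\,s(p)$ with $c=\sigma^2/N$. The next lemma shows that this identity holds approximately in general. Put $\mathcal P=(I-qq^T)\otimes I_M$ and $\tau=1/(1-\beta^2)$.

*Lemma 2:* In an admissible network, $W=\mathbb F^p(\mathbb I-\mathbb Q\mathbb F^p)^{-1}I$ is positive semidefinite and satisfies
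$$s(p)-n\le\mathrm{Tr}W\le s(p),\qquad\mathrm{Tr}(\mathcal PW)\le\tau n.\tag{10}$$
Furthermore, with $\nu_{\min}=\min_k\nu_k$,
$$\Big|\sqrt{S(p)}-\sqrt{c\,s(p)}\Big|\le2\sigma_{\max}\sqrt{\tau M}\,\Big(\sqrt N+(N\nu_{\min})^{-1/2}\Big).\tag{11}$$

*Proof:* See Appendix B.

### C. NETWORKS WITH ONE WEAKLY EXCITED DIRECTION

All our examples come from one family. Let $L=I-A^T$. For $N$-tuples of real scalars or vectors, write
$$(Lx)_k=x_k-\sum_la_{l,k}x_l,\qquad\langle y,x\rangle_\nu=\sum_k\nu_ky_k^Tx_k.$$
The quadratic form
$$\mathcal E(x):=\langle x,Lx\rangle_\nu=\tfrac12\sum_{k,l}\nu_ka_{l,k}\|x_k-x_l\|^2$$
vanishes only when $x$ is constant across the nodes.

Fix a common step size $\mu$, numbers $\kappa>0$ and $\theta\in(0,1]$, vectors $y_k\in\mathbb R^{M-1}$, and real positive definite matrices $\Lambda_k$ of order $M-1$ with $6\mu\mathrm{Tr}\Lambda_k<\theta$. With probability $\theta$, let the row vector $(\xi_k,z_k)$ be zero-mean Gaussian with covariance $\theta^{-1}\mathrm{diag}\{\kappa,\Lambda_k\}$. Otherwise, let it be zero. Draw the regressors of node $k$ as independent copies of
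$$u_k=\big(\varepsilon(\xi_k-z_ky_k),\ z_k\big).\tag{12}$$
They are Gaussian when $\theta=1$. Node $k$ excites the direction $\mathrm{col}\{1,\varepsilon y_k\}$ only weakly, and this direction varies slightly between nodes.

Put $K_k(p)=(I-\mu\Lambda_k)^{-p}-I>0$. Since $\mathcal E\ge0$, the system
$$(Lx)_k=K_k(p)(y_k-x_k),\qquad k=1,\ldots,N,\tag{13}$$
has a unique solution $x(p)$. Define
$$\ell(p)=\mu\kappa p+\langle y,Lx(p)\rangle_\nu.\tag{14}$$
By (13), $\langle y-x(p),Lx(p)\rangle_\nu\ge0$. The last term of (14) is therefore nonnegative, and $\ell(p)>0$.

*Lemma 3:* Let $A$ satisfy Assumption 2. The network (12) is admissible for all small $\varepsilon>0$. For fixed $p$, the spectral radius of $\mathbb Q\mathbb F^p$ is $1-2\ell(p)\varepsilon^2+O(\varepsilon^4)$, and
$$\lim_{\varepsilon\to0}\varepsilon^2S(p)=\frac{c}{2\ell(p)}.\tag{15}$$

*Proof:* See Appendix C.

## V. EFFECT OF THE PERIOD ON LINK NOISE

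### A. A UNIVERSAL CONSTRAINT

A function $\zeta$ is *positive real* if it is analytic with positive real part on $\mathrm{Re}\,p>0$ and real on the positive axis. By the Herglotz–Cauer theorem [12], these are exactly the functions
$$\zeta(p)=\int_{[0,\infty]}\frac{p(1+\omega^2)}{p^2+\omega^2}\,d\varrho(\omega),\tag{16}$$
where $\varrho$ is a finite nonzero positive measure and the integrand equals $p$ at $\omega=\infty$.

**Theorem 1:** In a balanced network, $S(p)$ and $S(p)-\sigma^2M/2$ are restrictions of positive-real functions to the positive integers. For $p_1\ge p_2$,
$$\frac{p_2}{p_1}\le\frac{S(p_1)-\sigma^2M/2}{S(p_2)-\sigma^2M/2}\le\frac{p_1}{p_2},\tag{17}$$
and the same bounds hold for $S(p_1)/S(p_2)$.

*Proof:* Choose an orthonormal basis of the Hermitian matrices that diagonalizes $\mathbb F$. In this basis, $\mathbb Q$ is a real matrix of norm at most one, and $I$ is a real vector $e$ with $\|e\|^2=n$. The eigenvalues of $\mathbb F$ lie in $(0,1)$. Thus $\mathbb F^p$ is analytic in complex $p$ and has norm less than one for $\mathrm{Re}\,p>0$.

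On this half-plane, put $x=(\mathbb I-\mathbb Q\mathbb F^p)^{-1}e$ and $s(p)=e^Tx$. This function is analytic, and it is real for real $p$. Because $x-e=\mathbb Q\mathbb F^px$,
$$2\,\mathrm{Re}\,s(p)-n=\|x\|^2-\|x-e\|^2=\|x\|^2-\|\mathbb Q\mathbb F^px\|^2>0.$$
Multiplying by $\sigma^2/(2N)$ proves the first assertion. By (16), every positive-real $\zeta$ has $p\zeta(p)$ nondecreasing and $\zeta(p)/p$ nonincreasing on the positive axis. This gives the bounds. ∎

The proof shows that $s$ is positive real in every admissible network. For unbalanced networks, (11) therefore bounds the distance of $S$ from a positive-real curve, uniformly in the period and the data.

Taking $y_k=0$ and equal $\Lambda_k$ in Lemma 3 gives a common covariance and $S(p)/S(1)\to1/p$. Among balanced networks, the setting of [3] thus already contains the best possible gain.

### B. ALL POSITIVE-REAL CURVES OCCUR

The *half-weight ring* is the directed ring in which each node gives weight $1/2$ to itself and $1/2$ to its predecessor.

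**Theorem 2:** Let $\zeta$ be positive real, $p_{\max}\ge1$, and $\delta>0$. For some $N$, $M$, and $\sigma$, there is a balanced network on the half-weight ring, with a common step size, such that
$$|S(p)-\zeta(p)|<\delta,\qquad p=1,\ldots,p_{\max}.$$
For $\zeta(p)=p$ and for $\zeta(p)=1/p$, Gaussian regressors with $M=2$ suffice.

*Proof:* For each $p$, the integrand of (16) is continuous on the compact interval $[0,\infty]$. We may therefore approximate $\varrho$ by finitely many atoms in $(0,\infty)$. It then suffices to treat
$$\zeta(p)=\sum_{j=1}^J\frac1{a_jp+b_j/p},\qquad a_j,b_j>0.\tag{18}$$
For the functions $p$ and $1/p$, one atom is enough.

We first realize the $j$th term. Let $N\ge3$ be large, and put $t=\cot(\pi/N)$. In (12), take $M=2$, $\mu=1$, $\theta=1/J$, and
$$\kappa=a_j,\qquad\Lambda_k=t^{-1/2},\qquad y_k=(2b_jt^{3/2})^{1/2}\cos(2\pi k/N).$$
The condition $6\mu\Lambda_k<\theta$ holds for large $N$.

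On the ring, $(Lx)_k=(x_k-x_{k-1})/2$. The sequence $e^{2\pi\mathrm ik/N}$ is an eigenvector of $L$ with eigenvalue $1/(1-\mathrm it)$. All $K_k(p)$ equal one scalar $K$. Put
$$r=1+\frac1K=\frac1{1-(1-t^{-1/2})^p}.$$
By (13), the map $y\mapsto Lx(p)$ multiplies this eigenvector by $1/(r-\mathrm it)$. Taking real parts gives
$$\ell_j(p)=a_jp+b_jt^{3/2}\frac{r}{r^2+t^2}.$$
As $N\to\infty$, we have $r\sim t^{1/2}/p$, and so $\ell_j(p)\to a_jp+b_j/p$. Fix $N$ so large that $\sum_j1/\ell_j(p)$ is within $\delta/2$ of (18) for all $p\le p_{\max}$.

To add the terms, take $M=2J$ and group the coordinates into $J$ pairs. At each instant, each node independently selects one pair uniformly at random. On that pair its regressor has the Gaussian law specified above for the corresponding term, and elsewhere it is zero. The error in pair $j$ then evolves autonomously as in (12) with $\theta=1/J$. Both sides of (3) are block diagonal, so the network is admissible for small $\varepsilon$. Its value of $S$ is the sum of the values for the $J$ pairs.

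Finally, $S$ is proportional to $\sigma^2$. Choose $\sigma^2=2N\varepsilon^2$. By (15), $S(p)\to\sum_j1/\ell_j(p)$ as $\varepsilon\to0$. ∎

Consequently, *the finite pointwise limits of link-noise curves of balanced networks are exactly the restrictions of positive-real functions, together with zero.* To see that no other limits occur, note that $\varrho$ has mass $\zeta(1)$, and that measures of bounded mass on $[0,\infty]$ have weakly convergent subsequences.

## VI. PERFORMANCE COMPARISON ON A FIXED NETWORK

Theorem 2 uses large rings. We now fix $A$ and vary only the data, step sizes, and periods.

### A. THE SECTOR CONSTANT

The sector constant of $A$ is
$$\Gamma=\max_{f,g}\frac{\langle g,Lf\rangle_\nu^2}{\mathcal E(f)\,\mathcal E(g)},\tag{19}$$
where $f,g\in\mathbb R^N$ are nonconstant. We recall its basic properties.

Let a real matrix $T$ have symmetric part $B\ge0$ and skew-symmetric part $C$. We say that $T$ has *angle at most* $\varphi<\pi/2$ if $|x^*Cx|\le(\tan\varphi)\,x^*Bx$ for all complex $x$. This property is preserved by real congruence and by nonnegative combinations.

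If $B>0$, write $C=B^{1/2}\Theta B^{1/2}$ with $\Theta$ skew-symmetric. The condition then reads $\|\Theta\|\le\tan\varphi$. Since $\|I+\Theta\|^2=1+\|\Theta\|^2$,
$$(g^TTf)^2\le\sec^2\!\varphi\;(f^TTf)(g^TTg),\tag{20}$$
and the least angle gives the best constant. Inequality (20) extends to singular $B$ by adding a vanishing multiple of $I$.

Now $DL=D^{1/2}(I-Q)D^{1/2}$. Applying the above to $I-Q$ on $q^\perp$ gives $\Gamma=1+\|\Theta\|^2$. Thus $\Gamma=1$ exactly when $A$ is *reversible*, meaning $\nu_ka_{l,k}=\nu_la_{k,l}$ for all $k,l$.

Let $\Pi$ be a permutation matrix whose cycles have length at most $N$. Then $I-\Pi$ is normal, with eigenvalues of the form $1-e^{2\pi\mathrm ij/l}$, $l\le N$. Its angle is therefore at most $\pi/2-\pi/N$. The matrix $I-DL$ is doubly stochastic, so Birkhoff's theorem makes $DL$ a convex combination of such matrices $I-\Pi$. Hence
$$1\le\Gamma\le1/\sin^2(\pi/N).\tag{21}$$
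The eigenvalue computed in Theorem 2 shows that the half-weight ring attains the upper bound.

### B. EXACT WORST-CASE AMPLIFICATION

**Theorem 3:** Let $A$ satisfy Assumption 2.

(a) There is a constant $C_A$, depending only on $A$, such that every admissible network with these weights satisfies
$$\sqrt{S(p_1)}\le\sqrt{\Gamma S(p_2)}+C_AM\sigma_{\max}\qquad\text{for all }p_1\ge p_2.\tag{22}$$

(b) Fix $M\ge3$, a common step size $\mu>0$, and link variances that are not all zero. For every $\gamma\in(0,\Gamma)$ and $S_0>0$, there are admissible real Gaussian regressors and periods $p_1>p_2$ with $S(p_2)\ge S_0$ and $S(p_1)>\gamma S(p_2)$.

In particular, for such $M$ and link variances,
$$\lim_{S_0\to\infty}\ \sup\Big\{\frac{S(p_1)}{S(p_2)}:\ \text{admissible data},\ p_1>p_2,\ S(p_2)\ge S_0\Big\}=\Gamma.\tag{23}$$

*Proof of (a):* For $j=1,2$, let $W_j$ be the matrix of Lemma 2 for period $p_j$. Put $\mathbb K_j=\mathbb F^{-p_j}-\mathbb I$ and $\mathbb L=\mathbb I-\mathbb Q$. Then $\mathbb K_1\ge\mathbb K_2\ge0$ and
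$$(\mathbb K_j+\mathbb L)W_j=I.$$
Hence $t_j:=\mathrm{Tr}W_j=k_j+e_j$, where $k_j=\langle W_j,\mathbb K_jW_j\rangle$ and $e_j=\langle W_j,\mathbb LW_j\rangle$ are nonnegative. Pairing the equation for $W_2$ with $W_1$, and using Cauchy–Schwarz and $\mathbb K_2\le\mathbb K_1$, gives
$$t_1=\langle W_1,\mathbb K_2W_2\rangle+\langle W_1,\mathbb LW_2\rangle\le\sqrt{k_1k_2}+\langle W_1,\mathbb LW_2\rangle.\tag{24}$$

Put $Z_j=\mathcal PW_j(I-\mathcal P)$ and $W_j^\perp=\mathcal PW_j\mathcal P$. The matrix $\mathcal Q$ commutes with $\mathcal P$ and is the identity on the range of $I-\mathcal P$. Therefore, for $j,l\in\{1,2\}$,
$$\langle W_j,\mathbb LW_l\rangle=2\,\mathrm{Re}\,\mathrm{Tr}\big(Z_j^*(I-\mathcal Q)Z_l\big)+\langle W_j^\perp,\mathbb LW_l^\perp\rangle.\tag{25}$$
For $j=l$, both terms on the right are nonnegative, so each is at most $e_j$.

Now take $(j,l)=(1,2)$. After separating real and imaginary parts, the first term is a sum of real forms $g^T(I-Q)f$. By (19) and Cauchy–Schwarz, it is at most $\sqrt{\Gamma e_1e_2}$. Since $W_1^\perp$ and $\mathbb QW_2^\perp$ are positive semidefinite, the second term is at most
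$$\langle W_1^\perp,W_2^\perp\rangle\le\mathrm{Tr}W_1^\perp\,\mathrm{Tr}W_2^\perp\le(\tau n)^2,$$
by (10). Substituting into (24) yields $t_1\le\sqrt{\Gamma t_1t_2}+(\tau n)^2$, and thus $\sqrt{t_1}\le\sqrt{\Gamma t_2}+\tau n$. Using (10) again,
$$\sqrt{s(p_1)}\le\sqrt{\Gamma s(p_2)}+\tau n+\sqrt n.$$
Multiply by $\sqrt c\le\sigma_{\max}$ and apply (11) at both periods to obtain (22). ∎

*Proof of (b):* Choose $\vartheta\in(0,1)$ with $\vartheta\Gamma>\gamma$. Scale a maximizing pair in (19) so that
$$\mathcal E(g)=1,\qquad\mathcal E(f)=\vartheta^2\Gamma,\qquad\langle g,Lf\rangle_\nu=\vartheta\Gamma.$$
Then $\delta:=\langle g-f,Lf\rangle_\nu=\vartheta(1-\vartheta)\Gamma$ is positive.

We would like to use $f$ and $g$ as $x$ and $y$ in (13). The products $(g_k-f_k)(Lf)_k$ would then have to be nonnegative at every node, whereas only their weighted average is known to be positive. One more coordinate removes this obstacle.

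The range of $L$ is $\nu^\perp$, so there is $h\in\mathbb R^N$ with
$$(Lh)_k=\delta-(g_k-f_k)(Lf)_k.$$
For $\eta>0$, define vectors in $\mathbb R^{M-1}$ by
$$x_k=\mathrm{col}\{f_k,\ \eta h_k,\ 0,\ldots,0\},\qquad y_k=\mathrm{col}\{g_k,\ \eta h_k+\eta^{-1},\ 0,\ldots,0\}.$$
Put $r_k=(Lx)_k$ and $b_k=y_k-x_k$. By construction, $b_k^Tr_k=\delta$ at every node. Define
$$K_k=\frac{r_kr_k^T}{\delta}+I-\frac{b_kb_k^T}{\|b_k\|^2},\tag{26}$$
which is the familiar BFGS update of the identity. It satisfies $K_kb_k=r_k$. It is positive definite, because it is positive semidefinite and a null vector would have to be both parallel to $b_k$ and orthogonal to $r_k$.

Since $L\mathbf 1=0$ and $\nu^TL=0$,
$$\frac{\langle y,Lx\rangle_\nu}{\langle y,Ly\rangle_\nu}=\frac{\vartheta\Gamma+\eta^2\mathcal E(h)}{1+\eta^2\mathcal E(h)}.\tag{27}$$
We now choose the remaining parameters in order.

1. Fix $\eta$ so small that (27) exceeds $\gamma$.
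2. Set $\mu\Lambda_k=I-(I+K_k)^{-1/p_2}$, with $p_2$ so large that $6\mu\mathrm{Tr}\Lambda_k<1$ for all $k$. Then $K_k(p_2)=K_k$, and hence $x(p_2)=x$.
3. As $p\to\infty$, $K_k(p)^{-1}\to0$, so (13) gives $x(p)\to y$. Fix $p_1>p_2$ with $\langle y,Lx(p_2)\rangle_\nu>\gamma\langle y,Lx(p_1)\rangle_\nu$.
4. Fix $\kappa>0$ so small that $\ell(p_2)>\gamma\ell(p_1)$.

Apply Lemma 3 with $\theta=1$. As $\varepsilon\to0$, we obtain $S(p_2)\to\infty$ and $S(p_1)/S(p_2)\to\ell(p_2)/\ell(p_1)>\gamma$. ∎

By (8), the ratio of the total MSDs in these examples has the same limit, for any fixed measurement-noise variances. By Lemma 3, the mean-square decay rate *per communication round* falls by the same factor, even though each round processes more data.

### C. A BOUND WITHOUT A SPECTRAL GAP

The constant $C_A$ is large when the network mixes slowly. For balanced networks, the additive term can be reduced to $\sigma^2M$, the noise of a single combination.

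**Theorem 4:** In a balanced network with $\alpha=\min_ka_{k,k}$,
$$S(p_1)\le\gamma S(p_2)+\sigma^2M\qquad\text{for all }p_1\ge p_2,\tag{28}$$
where $\gamma=1+(\Gamma-1)/\alpha^2$. If $A$ is circulant, (28) also holds with $\gamma=1/\sin^2(\pi/N)$.

Thus (28) holds with the optimal coefficient $\gamma=\Gamma$ both for symmetric weights and for the half-weight ring.

*Proof:* Suppose that $I-Q\otimes Q$ has angle at most $\varphi$. The operator $\mathbb L$ acts as this matrix on the real and imaginary parts of each $N\times N$ slice obtained by fixing two filter coordinates. Hence (20) and Cauchy–Schwarz give $\langle W_1,\mathbb LW_2\rangle\le\sec\varphi\sqrt{e_1e_2}$. By (24), $t_1\le(\sec^2\varphi)\,t_2$. Then (10) gives (28) with $\gamma=\sec^2\varphi$. It remains to bound the angle.

Write $I-Q=B+C$ as in Section VI-A, with $C=B^{1/2}\Theta B^{1/2}$ and $\|\Theta\|^2=\Gamma-1$. Put $B_2=B\otimes I+I\otimes B$. The skew-symmetric part of $I-Q\otimes Q$ is
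$$C_2=C\otimes(I-B)+(I-B)\otimes C.$$
Since $\|I-B\|\le1$, we have $|x^*C_2x|\le\|\Theta\|\,x^*B_2x$.

Next write $Q=\alpha I+(1-\alpha)Q'$, where $Q'$ is doubly stochastic and so has norm one. Then
$$I-Q\otimes Q=\alpha\big[(I-Q)\otimes I+I\otimes(I-Q)\big]+(1-\alpha)^2(I-Q'\otimes Q').$$
The symmetric part of this matrix is at least $\alpha B_2$. We may therefore take $\tan\varphi=\|\Theta\|/\alpha$.

If $A$ is circulant, $Q\otimes Q$ is a convex combination of permutation matrices whose orders divide $N$. We may then take $\varphi=\pi/2-\pi/N$. ∎

## VII. DISCUSSION AND CONCLUSIONS

In balanced networks, the robustness to link noise found in [3] is limited to a factor $p$. Without a common covariance, the gain can become a loss of the same size, and the attainable curves are, up to closure, the positive-real functions.

On a fixed network with $M\ge3$, reversibility decides whether the property of [3] survives for all admissible data when $S$ is large. The Metropolis and uniform averaging rules on undirected graphs are reversible, so they retain it up to the additive term in (22). Every nonreversible rule loses it for some Gaussian data, by a factor that reaches about $N^2/\pi^2$ on a directed ring.

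For $M=1$, $S$ is nonincreasing on every admissible network, because $\mathbb F$ multiplies each matrix entry by a number in $(0,1)$ and $\mathbb Q$ has nonnegative coefficients. We have not determined the value of (23) for $M=2$. Our extremal examples also have ill-conditioned covariances, and the sharp constants under a bound on the eigenvalue spread remain open.

## APPENDIX A
## PROOF OF LEMMA 1

(a) Self-adjointness and the preservation of positive semidefiniteness follow from (6). Assumption 3 states that $2\mathrm EH^2<\bar H$. Since $\bar H^2\le\mathrm EH^2$, it follows that $0<\bar H<I/2$. For Hermitian $X$,
$$\langle X,\mathbb FX\rangle=\mathrm{Tr}\big((I-2\bar H)X^2\big)+\mathrm E\,\mathrm{Tr}(HXHX).$$
We have $0\le\mathrm{Tr}(HXHX)\le\mathrm{Tr}(H^2X^2)$, by $H\ge0$ and Cauchy–Schwarz, respectively. Hence, for $X\ne0$,
$$0<\mathrm{Tr}\big((I-2\bar H)X^2\big)\le\langle X,\mathbb FX\rangle\le\mathrm{Tr}\big((I-\bar H)X^2\big)<\mathrm{Tr}X^2.$$
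Finally, $\mathbb FI=I-2\bar H+\mathrm EH^2\le I-\bar H$, and $\mathrm{Tr}\,\mathbb FX=\langle\mathbb FI,X\rangle$.

(b) The identities follow from $A^T\mathbf 1=\mathbf 1$ and $A\nu=\nu$. The nonnegative matrix $Q^TQ$ is irreducible, because $Q$ is irreducible with positive diagonal. It fixes the positive vector $q$. By the Perron–Frobenius theorem, its largest eigenvalue is one and is simple. Since $(Q-qq^T)^T(Q-qq^T)=Q^TQ-qq^T$, we obtain $\beta<1$. ∎

## APPENDIX B
## PROOF OF LEMMA 2

By Lemma 1(b), both $\mathcal Q^T\mathcal Q$ and $\mathcal Q\mathcal Q^T$ are at most $I-\mathcal P/\tau$, and $\mathcal Q^T\mathcal P\mathcal Q\le\beta^2\mathcal P$.

For any $V'\ge0$, put $X=(\mathbb I-\mathbb Q\mathbb F^p)^{-1}V'$ and $W'=\mathbb F^pX$. The Neumann series shows that both are positive semidefinite. From $X=V'+\mathbb QW'$ and Lemma 1(a),
$$\mathrm{Tr}W'\le\mathrm{Tr}X\le\mathrm{Tr}V'+\mathrm{Tr}W'-\mathrm{Tr}(\mathcal PW')/\tau.$$
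Thus $\mathrm{Tr}(\mathcal PW')\le\tau\mathrm{Tr}V'$, and the choice $V'=I$ proves (10). We also obtain
$$\mathrm{Tr}(\mathcal PX)\le\mathrm{Tr}V'+\beta^2\mathrm{Tr}(\mathcal PW')\le\tau\mathrm{Tr}V'.\tag{29}$$

Let $Y\ge0$ solve the adjoint equation $Y=I+\mathbb F^p(\mathcal Q^TY\mathcal Q)$. Then $\mathrm{Tr}X=\langle Y,V'\rangle$ and $\mathrm{Tr}Y=s(p)$. Taking traces gives $\mathrm{Tr}Y\le n+\mathrm{Tr}Y-\mathrm{Tr}(\mathcal PY)/\tau$, so $\mathrm{Tr}(\mathcal PY)\le\tau n$.

For any $G\ge0$ and any $N\times N$ matrix $\Delta\ge0$,
$$\Big|\langle\Delta\otimes I,G\rangle^{1/2}-(q^T\Delta q\;\mathrm{Tr}G)^{1/2}\Big|\le2\big(\|\Delta\|\,\mathrm{Tr}(\mathcal PG)\big)^{1/2}.\tag{30}$$
Indeed, the two terms on the left are seminorms evaluated at $G^{1/2}$. Each seminorm is at most $\|\Delta\|^{1/2}$ times the Frobenius norm, and they agree at $(I-\mathcal P)G^{1/2}$. The triangle inequality gives (30).

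Now take $V'=V$, so that $S(p)=\langle U,X\rangle$ and $\mathrm{Tr}V\le M\sigma_{\max}^2$. Apply (30) with $G=X$ and $\Delta=(ND)^{-1}$, for which $q^T\Delta q=1$. By (29),
$$\big|\sqrt{S(p)}-\sqrt{\mathrm{Tr}X}\big|\le2\sigma_{\max}\sqrt{\tau M/(N\nu_{\min})}.$$
Apply it again with $G=Y$ and $\Delta=\mathrm{diag}\{\nu_k\sigma_k^2\}$, for which $q^T\Delta q=c$:
$$\big|\sqrt{\mathrm{Tr}X}-\sqrt{c\,s(p)}\big|\le2\sigma_{\max}\sqrt{\tau n}.$$
Adding the two bounds proves (11). ∎

## APPENDIX C
## PROOF OF LEMMA 3

For $\varepsilon>0$, the covariance $R_k$ is positive definite, and $\mathrm{Tr}R_k\to\mathrm{Tr}\Lambda_k$ as $\varepsilon\to0$. By (4), the expectation in (3) is at most $3\theta^{-1}(\mathrm{Tr}R_k)R_k$. This proves admissibility.

We use a standard perturbation result [17, Ch. II]. An algebraically simple eigenvalue of an analytic matrix family, and its spectral projection, are locally analytic. The derivative of the eigenvalue is obtained by placing the derivative of the family between the left and right eigenvectors, normalized to have product one.

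*Step 1: Reduction to one eigenvalue.* Let $\mathbb T_\varepsilon$ be the noise-free second-moment map for one period, in the original error coordinates. It is similar to $\mathbb Q\mathbb F^p$ and polynomial in $\varepsilon$. At $\varepsilon=0$, the first filter coordinate decouples from the others, and $\mathbb T_0$ splits into three blocks.

- On moments of the first coordinate, it acts as $X\mapsto A^TXA$. Since $A$ is primitive, the eigenvalue one is simple, with spectral projection $X\mapsto(\nu^TX\nu)\mathbf 1\mathbf 1^T$. All other eigenvalues have modulus less than one.
- On mixed moments, its spectral radius is that of $(A^T\otimes I)\,\mathrm{diag}\{(I-\mu\Lambda_k)^p\}$. This is less than one by Lemma 1(b) and $\|I-\mu\Lambda_k\|<1$.
- On the remaining moments, its spectral radius is less than one by Lemma 1 applied to the regressors $z_k$.

Thus $\mathbb T_\varepsilon$ has one simple real eigenvalue $\rho_\varepsilon\to1$, while the others stay in a fixed disc of radius less than one. Apply its resolvent to $\mathrm{diag}\{\sigma_k^2\}\otimes I_M$ and take $N^{-1}$ times the trace. By continuity of the spectral projection,
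$$S(p)=\frac{c+o(1)}{1-\rho_\varepsilon}+O(1).\tag{31}$$

*Step 2: A change of coordinates.* Write the error at node $k$ as $\mathrm{col}\{r_k,\varepsilon h_k\}$, with $r_k$ scalar, and put $\eta=\varepsilon^2$. A noise-free adaptation becomes
$$\begin{aligned}
e_k&=\xi_kr_k+z_k(h_k-y_kr_k),\\
r_k&\leftarrow r_k-\mu\eta(\xi_k-z_ky_k)e_k,\qquad h_k\leftarrow h_k-\mu z_k^Te_k.
\end{aligned}\tag{32}$$
The second-moment map in these coordinates is polynomial in $\eta$ and similar to $\mathbb T_\varepsilon$ for $\varepsilon>0$. By continuity, it has the same characteristic polynomial as $\mathbb T_0$ at $\eta=0$. Its eigenvalue one is therefore simple and strictly dominant there.

At $\eta=0$, the functional $\mathrm E|\nu^Tr|^2$ is conserved, so it is the left eigenvector. Start from $r=\mathbf 1$ and $h=0$. Then $r$ stays equal to $\mathbf 1$, and the second moments at the period boundaries converge to the normalized right eigenvector. Hence $d\rho/d\eta$ at zero is the derivative of $\mathrm E|\nu^Tr|^2$ after one period, started from $r=\mathbf 1$ and the limiting mean and covariance of $h$.

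*Step 3: The derivative.* For that period, let $m_{k,j}$ be the mean of $h_k$ after $j$ adaptations at $\eta=0$. By (32),
$$m_{k,j+1}-m_{k,j}=-\mu\Lambda_k(m_{k,j}-y_k).$$
Put $x_k=m_{k,p}$. Stationarity gives $m_{k,0}=\sum_la_{l,k}x_l$, and the recursion gives $m_{k,0}-y_k=(I+K_k(p))(x_k-y_k)$. Thus $x$ solves (13), and $m_{k,p}-m_{k,0}=(Lx(p))_k$.

At adaptation $j+1$, independence gives
$$\mu\,\mathrm E\big[(\xi_k-z_ky_k)e_k\big]=\mu\kappa-\mu y_k^T\Lambda_k(m_{k,j}-y_k)=\mu\kappa+y_k^T(m_{k,j+1}-m_{k,j}).$$
Summing over $j=0,\ldots,p-1$, and over $k$ with weights $\nu_k$, yields $\ell(p)$. The combination step preserves $\nu^Tr$. Therefore $d\rho/d\eta=-2\ell(p)$ at zero, and
$$\rho_\varepsilon=1-2\ell(p)\varepsilon^2+O(\varepsilon^4).$$
Together with (31), this proves (15). ∎

## REFERENCES

[1] A. H. Sayed, "Adaptive networks," *Proc. IEEE*, vol. 102, no. 4, pp. 460–497, 2014.

[2] F. S. Cattivelli and A. H. Sayed, "Diffusion LMS strategies for distributed estimation," *IEEE Trans. Signal Process.*, vol. 58, no. 3, pp. 1035–1048, 2010.

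[3] J.-W. Lee, J.-T. Kong, W.-J. Song, and S.-E. Kim, "Data-reserved periodic diffusion LMS with low communication cost over networks," *IEEE Access*, vol. 6, 2018, doi: 10.1109/ACCESS.2018.2872719.

[4] A. Khalili, M. A. Tinati, A. Rastegarnia, and J. A. Chambers, "Steady-state analysis of diffusion LMS adaptive networks with noisy links," *IEEE Trans. Signal Process.*, vol. 60, no. 2, pp. 974–979, 2012.

[5] X. Zhao, S.-Y. Tu, and A. H. Sayed, "Diffusion adaptation over networks under imperfect information exchange and non-stationary data," *IEEE Trans. Signal Process.*, vol. 60, no. 7, pp. 3460–3475, 2012.

[6] V. Vahidpour, A. Rastegarnia, A. Khalili, W. M. Bazzi, and S. Sanei, "Analysis of partial diffusion LMS for adaptive estimation over networks with noisy links," *IEEE Trans. Netw. Sci. Eng.*, vol. 5, no. 2, pp. 101–112, 2018.

[7] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

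[8] E. Rizk, K. Yuan, and A. H. Sayed, "Diffusion learning with partial agent participation and local updates," arXiv:2505.11307, 2025.

[9] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines, "Refined analysis of constant step size federated averaging and federated Richardson-Romberg extrapolation," in *Proc. AISTATS*, 2025, arXiv:2412.01389.

[10] E. G. Larsson and N. Michelusi, "Unified analysis of decentralized gradient descent: A contraction mapping framework," arXiv:2503.14353, 2025.

[11] Z. Wang and Y. Wang, "Local updates in distributed optimization: Provable acceleration and topology effects," arXiv:2601.03442, 2026.

[12] W. Cauer, "The Poisson integral for functions with positive real part," *Bull. Amer. Math. Soc.*, vol. 38, pp. 713–717, 1932.

[13] A. Gaudillière and C. Landim, "A Dirichlet principle for non reversible Markov chains and some recurrence theorems," *Probab. Theory Related Fields*, vol. 158, 2014, arXiv:1111.2445.

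[14] R. Mathias, "Matrices with positive definite Hermitian part: Inequalities and linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 13, no. 2, pp. 640–654, 1992.

[15] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, pp. 167–184, 1946.

[16] B. Misra and E. C. G. Sudarshan, "The Zeno's paradox in quantum theory," *J. Math. Phys.*, vol. 18, no. 4, pp. 756–763, 1977.

[17] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Berlin, Germany: Springer, 1976.
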